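\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsthm,amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathbb F}
\newcommand{\E}{\mathbb E}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cM}{\mathcal M}

\begin{document}
\title{One RIP suffices for $\Sigma\Delta$ quantization of bounded compressed sensing measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Feng and Krahmer bounded the error of $r$th order $\Sigma\Delta$ quantized compressed sensing under two restricted isometry hypotheses, one on the measurement matrix and one on a projection of it. We show that for matrices with bounded entries the first is enough, provided the measurements are quantized in random order. The error for $s$-sparse signals is then $O((s\log(eN/s)/m)^{r-1/2})$, with no further logarithm and no further condition on $m$. This improves the known bounds for partial Fourier and Hadamard matrices. For the greedy quantizer we prove a matching worst-case lower bound, valid for every decoder.
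\end{abstract}

\section{Introduction}

\subsection{Compressed sensing}
A vector $x\in\F^N$, where $\F$ is $\R$ or $\mathbb C$, is $s$-sparse if at most $s$ of its entries are nonzero. Compressed sensing \cite{CRT,Donoho} recovers such vectors from $m\ll N$ linear measurements. The usual hypothesis on the measurement matrix is the restricted isometry property (RIP), which asks that the following constant be small.

\begin{definition}
The restricted isometry constant $\delta_s(B)$ of a matrix $B$ is the least $\delta$ such that $\big|\|Bx\|_2^2-\|x\|_2^2\big|\le\delta\|x\|_2^2$ for all $s$-sparse $x$.
\end{definition}

If $\delta_{2s}<1/\sqrt2$, then $\ell_1$ minimization recovers all $s$-sparse vectors \cite{CZ}. This forces the number of rows to be at least of order
\[
\kappa:=s\log(eN/s),
\]
see \cite{FPRU}, and subgaussian matrices attain that order. Applications more often involve structured matrices. With additional logarithmic factors in the number of rows, the RIP is known for partial random circulant matrices \cite{KMR} and for random rows of Fourier, Hadamard and other bounded orthogonal matrices \cite{RV,Bourgain,HR,BDJR,BIK}.

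\subsection{Quantization}
A digital decoder receives not the measurements $y=\Phi x$ but a vector $q$ with entries in a discrete alphabet. An $r$th order $\Sigma\Delta$ quantizer chooses these entries one after another, so that the $r$-fold partial sums of $y-q$ stay bounded. Such schemes were first analyzed for bandlimited functions \cite{DD,Gunturk,DGK}. G\"unt\"urk et al.\ \cite{GLPSY} applied them to Gaussian compressed sensing measurements, and Krahmer, Saab and Y{\i}lmaz \cite{KSY} to subgaussian ones. Both papers first find the support and then apply a Sobolev dual \cite{BLPY}.

Feng and Krahmer \cite[Theorem 1]{FK} isolated a deterministic criterion behind these results. Let $D$ be the $m\times m$ difference matrix, and let the columns of $V_\ell$ be the $\ell$ leading right singular vectors of $D^{-r}$. Suppose that
\begin{equation}\label{eq:FK}
\delta_{2s}\big(m^{-1/2}\Phi\big)<1/\sqrt2
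\qquad\text{and}\qquad
\delta_{2s}\big(\ell^{-1/2}V_\ell^*\Phi\big)<1/\sqrt2 .
\end{equation}
Then, for step size $\Delta$, all $s$-sparse signals with sufficiently large nonzero entries are recovered with error $O(\Delta(m/\ell)^{-r+1/2})$. The second condition requires $\ell\gtrsim\kappa$, and subgaussian matrices satisfy it with $\ell\asymp\kappa$. For these matrices Saab, Wang and Y{\i}lmaz \cite{SWY} obtained the same rate with a one-stage convex decoder, which also handles noise and signals that are not sparse.

Feng and Krahmer proposed partial Fourier and circulant matrices as further applications, but there the second condition is an obstacle. Wang \cite{Wang} introduced the idea of feeding Fourier samples to the quantizer in random order. She obtained the above error bound for $r=1$, with $\ell$ of order $s^4\log^3N$. Her method extends to higher orders through estimates for the singular vectors of $D^{-r}$, later studied in \cite{FISW}. Feng, Krahmer and Saab \cite{FKS} proved polynomial error decay for randomly subsampled circulant matrices. Huynh and Saab \cite{HS} reached $\ell$ of order $s\log^4N$ for bounded orthogonal and circulant ensembles, after multiplying each measurement by an independent random sign. To our knowledge this is the best $\Sigma\Delta$ bound in the literature for Fourier and Hadamard measurements. The exponential rates in \cite{HS} concern a different quantizer.

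\subsection{Contributions}
We prove that for a matrix with bounded entries, and for most orderings of its rows, the second condition in \eqref{eq:FK} can be dropped. The conclusion holds with $\ell\asymp\kappa$, the smallest value that this condition could ever allow. The matrix itself need not be random.

Call $q$ a \emph{$\gamma$-stable quantization of order $r$} of $y$ if $\|D^{-r}(y-q)\|_\infty\le\gamma$. The greedy scheme used in \cite{FK} has $\gamma=\Delta/2$.

\begin{theorem}\label{thm:main}
For every $0<\delta<1/\sqrt2$ there are $c,C>0$ with the following property. Let $2s\le N$ and $K\ge1$, and let $\Phi\in\F^{m\times N}$ satisfy
\[
\delta_{2s}\big(m^{-1/2}\Phi\big)\le\delta,\qquad \max_{a,t}|\Phi_{at}|\le K .
\]
Fix an integer $r\ge1$ and $\ell$ with $CK^2\kappa\le\ell\le m$. Put $A=\Pi\Phi$, where $\Pi$ is a uniformly random permutation matrix. With probability at least
\begin{equation}\label{eq:prob}
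1-e^{-c\ell}-4e^{-m/(K^2s)}
\end{equation}
both of the following hold, uniformly in all the data.
\begin{enumerate}
\item[(i)] Let $x$ be supported in $T$, $|T|\le s$, and let $q$ be a $\gamma$-stable quantization of order $r$ of $Ax$. Then the Sobolev dual reconstruction on $T$ satisfies
\[
\|x-\hat x\|_2\le(Cr)^r\gamma\Big(\frac m\ell\Big)^{-r+1/2}.
\]
\item[(ii)] Let $x\in\F^N$, let $\|e\|_2\le\epsilon\sqrt m$, and let $q$ be a $\gamma$-stable quantization of order $r$ of $Ax+e$. Then every solution $\hat x$ of the convex program \eqref{eq:decoder} satisfies
\[
\|x-\hat x\|_2\le(Cr)^r\gamma\Big(\frac m\ell\Big)^{-r+1/2}
+C\frac{\sigma_s(x)_1}{\sqrt s}+C\sqrt{\frac m\ell}\,\epsilon .
\]
\end{enumerate}
For $\ell=m$, both statements hold for every $\Pi$, even if $m<CK^2\kappa$.
\end{theorem}

Here $\sigma_s(x)_1$ is the $\ell_1$ distance from $x$ to the $s$-sparse vectors. Part (i) is the conclusion of \cite{FK}; the support is found as in that paper (Section~\ref{sec:decoders}). Part (ii) is the conclusion that \cite{SWY} proves for subgaussian matrices. Thus every RIP matrix with $K=O(1)$ gives the error $O_r(\Delta(\kappa/m)^{r-1/2})$ on sparse signals. For random Fourier samples this replaces $s^4\log^3N$ in \cite{Wang} and $s\log^4N$ in \cite{HS} by $s\log(eN/s)$, for all $r$ and without sign changes.

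For the greedy scheme this rate, including its logarithm, is optimal for each such matrix.

\begin{theorem}\label{thm:lower}
Let $3\le s\le N$ and $\kappa\le m$, and let the entries of $\Phi\in\F^{m\times N}$ have modulus at most $K$. With probability at least $9/10$ over $\Pi$ there is an $s$-sparse $h$ with
\[
\|h\|_2\ge c_rK^{-1}\Delta\,(\kappa/m)^{r-1/2}
\]
such that the greedy $r$th order scheme maps both $\Pi\Phi h$ and $-\Pi\Phi h$ to $0$. Every decoder therefore has error at least $\|h\|_2$ at $h$ or at $-h$.
\end{theorem}

Two limits of these results should be noted. Theorem~\ref{thm:main} is meant for bounded matrices; for Gaussian ones the factor $K^2$ costs a logarithm that \cite{FK} does not pay. Theorem~\ref{thm:lower} concerns the worst case over all sparse signals, and says nothing about signals bounded away from zero.

\subsection{Organization}
Section~\ref{sec:background} describes the quantizer, the decoders and a tool from online learning. Section~\ref{sec:analysis} proves Theorem~\ref{thm:main}. Section~\ref{sec:fourier} applies it to structured matrices. Section~\ref{sec:optimal} proves Theorem~\ref{thm:lower} and examines the hypotheses, and Section~\ref{sec:conclusion} concludes.

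\section{Background and previous results}\label{sec:background}

\subsection{Notation}
We write $[m]=\{1,\dots,m\}$, $\|\cdot\|$ for the spectral norm, $B^\dagger$ for the pseudoinverse, and $B_T$ for the columns of $B$ indexed by $T$. The permutation $\pi$ associated with $\Pi$ is given by $(\Pi y)_i=y_{\pi(i)}$; we say that \emph{row} $\pi(i)$ occupies \emph{position} $i$. Put
\[
\cB=\{x\in\R^N:\ \|x\|_2\le1,\ \|x\|_1\le\sqrt s\}.
\]
The constants $c,C$ may change from line to line.

We use two classical facts. First, the expectation of a convex function of a sample sum is no larger without replacement than with replacement \cite[Theorem 4]{Hoeffding}. Hence the Chernoff and Hoeffding bounds apply to sampling without replacement. Second, Sudakov's inequality \cite[Theorem 3.18]{LT} states that a finite $\alpha$-separated set $Y\subset\R^m$ satisfies $\alpha\sqrt{\log|Y|}\le C\,\E\max_{y\in Y}\langle G,y\rangle$, where $G$ is a standard Gaussian vector.

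\subsection{$\Sigma\Delta$ quantization}
The difference matrix is defined by $(Du)_i=u_i-u_{i-1}$ with $u_0=0$. The greedy scheme of order $r$ chooses $q_1,q_2,\ldots\in\Delta\mathbb Z$ in turn, each $q_i$ minimizing $|u_i|$, where $u=D^{-r}(y-q)$. As $D^{-r}$ is lower triangular with unit diagonal, $\|u\|_\infty\le\Delta/2$. Induction on $i$ also gives
\begin{equation}\label{eq:dead}
\|D^{-r}y\|_\infty<\Delta/2\quad\Longrightarrow\quad q=0 .
\end{equation}
For complex $y$, real and imaginary parts are quantized separately, and $\gamma=\Delta/\sqrt2$.

\subsubsection{The two decoders}\label{sec:decoders}
The Sobolev dual reconstruction on $T$ is $\hat x_T=(D^{-r}A_T)^\dagger D^{-r}q$, with $\hat x=0$ off $T$. If $x$ is supported in $T$ and $q$ is a $\gamma$-stable quantization of $Ax$, then
\begin{equation}\label{eq:sobolev}
\|x-\hat x\|_2\le\frac{\gamma\sqrt m}{\sigma_{\min}(D^{-r}A_T)} .
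\end{equation}
In \cite{GLPSY,FK}, $T$ indexes the $s$ largest entries of an $\ell_1$ minimizer subject to $\|Az-q\|_2\le2^r\gamma\sqrt m$. By Lemma~\ref{lem:rip} below, this set contains the support of $x$ when all nonzero entries of $x$ exceed $C2^r\gamma$ in modulus, whatever the order of the rows.

The one-stage decoder of \cite{SWY} needs no size condition. It returns the $z$-component of a solution of
\begin{equation}\label{eq:decoder}
\min_{z,e'}\|z\|_1\quad\text{subject to}\quad
\|D^{-r}(Az+e'-q)\|_2\le\gamma\sqrt m,\quad\|e'\|_2\le\epsilon\sqrt m .
\end{equation}

\subsubsection{A consequence of the RIP}
We need the theorem of Cai and Zhang \cite{CZ} in the following form, and include the short proof.

\begin{lemma}\label{lem:rip}
Let $\delta_{2s}(B)\le\delta<1/\sqrt2$ and $\|\hat x\|_1\le\|x\|_1$. Put $h=\hat x-x$ and $\sigma=\sigma_s(x)_1/\sqrt s$. Then, with a constant $C_\delta\ge1$,
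\[
\|h\|_2\le C_\delta(\|Bh\|_2+\sigma),\qquad\|h\|_1\le2\sqrt s\,(\|h\|_2+\sigma).
\]
\end{lemma}

\begin{proof}
The inequality $\|h_{S^c}\|_1\le\|h_S\|_1+2\sqrt s\sigma$ holds when $S$ indexes the $s$ largest entries of $x$. Hence it holds when $S$ indexes those of $h$, which we assume from now on. This gives the second claim.

Put $\alpha=(\|h_S\|_2+2\sigma)/\sqrt s$. Then $\|h_{S^c}\|_\infty\le\alpha$ and $\|h_{S^c}\|_1\le s\alpha$. The vertices of $\{v\in[0,\alpha]^{S^c}:\sum v_t\le s\alpha\}$ are $s$-sparse. Restoring phases, we see that $h_{S^c}$ is an average of $s$-sparse vectors $v$ supported in $S^c$ with $\|v\|_2\le\|h_S\|_2+2\sigma$. For each of them,
\[
\operatorname{Re}\langle Bh_S,B(h_S+v)\rangle\ge\|h_S\|_2^2-\delta\|h_S\|_2\big(\sqrt2\|h_S\|_2+2\sigma\big).
\]
Averaging yields $(1-\sqrt2\delta)\|h_S\|_2\le\sqrt2\|Bh\|_2+2\sigma$. Finally, $\|h\|_2\le2\|h_S\|_2+2\sigma$.
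\end{proof}

\subsection{Entropic descent}
The next lemma is the standard regret bound for online learning with entropic regularization; see \cite{Shalev}.

\begin{lemma}\label{lem:learn}
Let $\cC\subset\cB$ be closed and convex with $0\in\cC$. There is a map $\xi:\R^N\to\cC$ such that for all $x\in\cC$ and all $g_1,\dots,g_n\in\R^N$,
\begin{equation}\label{eq:regret}
\sum_{i=1}^n\Big(\big\langle g_i,\,x-\xi(g_1+\dots+g_{i-1})\big\rangle-\tfrac12\|g_i\|_\infty^2\Big)\le2\kappa .
\end{equation}
\end{lemma}

\begin{proof}
For a probability vector $p=(p^+,p^-)\in\R^{2N}$ put $X(p)=\sqrt s(p^+-p^-)$ and $H(p)=\sum_tp_t\log(2Np_t)\ge0$. Let $p_v$ attain
\[
F(v)=\max\{\langle v,X(p)\rangle-sH(p):X(p)\in\cC\},
\]
and set $\xi(v)=X(p_v)$. By Pinsker's inequality, $H$ is $1$-strongly convex for the $\ell_1$ norm. So the objective at a feasible $p$ is at most $F(v)-\frac s2\|p-p_v\|_1^2$. Since $\langle g,X(p)-X(p_v)\rangle\le\sqrt s\|g\|_\infty\|p-p_v\|_1$, we obtain
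\begin{equation}\label{eq:smooth}
F(v+g)\le F(v)+\langle g,\xi(v)\rangle+\tfrac12\|g\|_\infty^2 .
\end{equation}
Given $x\in\cC$, take its positive and negative parts, divide them by $\sqrt s$, and spread the missing mass evenly over all $2N$ coordinates. The resulting $p$ has $X(p)=x$ and $\|p\|_2^2\le1/s+1/(2N)$. By Jensen's inequality, $H(p)\le\log(2N\|p\|_2^2)\le2\log(eN/s)$. Thus $F(v)\ge\langle v,x\rangle-2\kappa$. Now sum \eqref{eq:smooth} and use $F(0)=0$.
\end{proof}

Counting the updates of such a learner is a known way to bound covering numbers \cite{Zhang}, related to sample compression \cite{LW}. Splitting a measurement vector into level sets, each described by a coarse approximation, goes back to \cite{Bourgain,HR}. Burstein, Iosevich and Krause \cite{BIK} recently applied entropic descent to the RIP. Their work prompted our use of a single descent for all levels in Section~\ref{sec:peaked}, and we claim no novelty for that step. The additional ingredient here is a second descent, which runs while the permutation is being revealed (Lemma~\ref{lem:cancel}).

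\section{Error analysis from a single RIP}\label{sec:analysis}

We replace the singular vectors of $D^{-r}$ by smooth local windows. Block test matrices were used for a similar purpose in \cite{HS}; see also \cite{NPW}. Ours overlap, and each has a positive and a negative half, so that the order of the rows supplies the random signs.

\subsection{Reduction to window sums}
Let $\chi$ be the uniform probability density on $[-\frac1{8r},\frac1{8r}]$, and let $\varphi$ be the convolution of $\mathbf 1_{[1/8,7/8]}$ with $r$ copies of $\chi$. Then $0\le\varphi\le1$, $\varphi=0$ outside $(0,1)$, and $\varphi=1$ on $[\frac14,\frac34]$. Since $\|\chi(\cdot+t)-\chi\|_{L^1}\le8rt$, the $r$th differences of $\varphi$ with step $t>0$ are bounded by $(8rt)^r$.

Let $\lambda=8b\le m$ with $b\in\mathbb N$. For integers $j\ge0$ with $jb+\lambda\le m$, \emph{window $j$} consists of the positions $jb+1,\dots,jb+\lambda$. For $1\le i\le4b$ we call the positions $jb+i$ and $jb+4b+i$ a \emph{pair} of this window, and set
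\[
W_{j,\,jb+i}=\varphi\Big(\frac i{4b}\Big),\qquad W_{j,\,jb+4b+i}=-\varphi\Big(\frac i{4b}\Big).
\]
All other entries of $W$ vanish. Note that $W$ annihilates constant vectors. Let $\widetilde W$ be $W$ with the extra row $w=m^{-1/2}(\varphi(i/m))_{i\in[m]}$.

The matrix $W$ has at most $\lambda$ nonzero entries per row and $8$ per column. The matrix $WD^r$ has at most $\lambda+r$ per row and $8+r$ per column. Its entries are $r$th forward differences of the window functions, so they are bounded by $2(16r/\lambda)^r$. There is no boundary term, because these functions vanish beyond position $m$. Similarly $\|w\|_2\le1$ and $\|wD^r\|_2\le(8r/m)^r$. Schur's test gives
\begin{equation}\label{eq:Wnorm}
\|\widetilde W\|\le3\sqrt\lambda,\qquad\|\widetilde WD^r\|\le(Cr)^r\lambda^{1/2-r}.
\end{equation}

The main work lies in the following lower bound, whose constants do not depend on $r$.

\begin{proposition}\label{prop:key}
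For $0<\theta\le1$ there are $c,C>0$ with the following property. Let $\Psi\in\R^{m\times N}$ have column sums zero and entries bounded by $K\ge1$, and suppose that $\|\Psi x\|_2\le\sqrt m$ on $\cB$. If
\begin{equation}\label{eq:size}
m\ge CK^2\kappa\lambda,
\end{equation}
then with probability at least $1-e^{-cm/\lambda}-4e^{-m/(K^2s)}$,
\[
\|W\Pi\Psi x\|_2\ge c\sqrt m\quad\text{for all $x\in\cB$ with }\|\Psi x\|_2\ge\theta\sqrt m .
\]
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
A real matrix has the same restricted isometry constants over $\R$ and $\mathbb C$, so we may work with complex vectors. Put $\lambda=8\lceil m/\ell\rceil\in[8m/\ell,16m/\ell]$ and $\theta_0=1/(2C_\delta)$. We claim that, with probability at least \eqref{eq:prob},
\begin{equation}\label{eq:cone}
\begin{gathered}
\|\widetilde WAh\|_2\ge c\sqrt m\|h\|_2\quad\text{whenever}\\
\|h\|_1\le4\sqrt s\|h\|_2\ \text{ and }\ \|\Phi h\|_2\ge\theta_0\sqrt m\|h\|_2 .
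\end{gathered}
\end{equation}

Let $\Psi$ be the $m\times2N$ matrix $\frac13[\operatorname{Re}\Phi,-\operatorname{Im}\Phi]$ with the mean of each column subtracted. Its entries are bounded by $K$. Splitting a vector into groups of $s$ entries of decreasing size gives $\|\Phi x\|_2\le\sqrt{2m}(\|x\|_2+\|x\|_1/\sqrt s)$. So $\Psi$ satisfies the hypotheses of Proposition~\ref{prop:key} in dimension $2N$, where $\kappa$ is at most doubled. Apply the proposition with $\theta=\theta_0/300$.

Let $h$ be a unit vector as in \eqref{eq:cone}. After multiplying it by the imaginary unit if necessary, $y=\operatorname{Re}\Phi h$ satisfies $\|y\|_2\ge\theta_0\sqrt{m/2}$. Write $y=\bar y\mathbf 1+y^\circ$, where $\bar y$ is the mean. If $\|y^\circ\|_2\le\|y\|_2/10$, then
\[
|w\Pi y|\ge\tfrac14\sqrt m|\bar y|-\|y^\circ\|_2\ge\|y\|_2/10 .
\]
Otherwise the vector $x=(\operatorname{Re}h,\operatorname{Im}h)/6\in\cB$ has $\Psi x=y^\circ/18$, of norm at least $\theta\sqrt m$. Then $\|W\Pi y\|_2=18\|W\Pi\Psi x\|_2\ge c\sqrt m$. This proves \eqref{eq:cone}.

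Every $s$-sparse $h$ meets the conditions in \eqref{eq:cone}, since $\sqrt{1-\delta}\ge1/2\ge\theta_0$. Therefore $\sigma_{\min}(D^{-r}A_T)\ge c\sqrt m/\|\widetilde WD^r\|$, and (i) follows from \eqref{eq:sobolev} and \eqref{eq:Wnorm}.

For (ii), the pair $(x,e)$ is feasible in \eqref{eq:decoder}, so Lemma~\ref{lem:rip} applies to $h=\hat x-x$ and $B=\Phi/\sqrt m$. If $\|h\|_2\le2C_\delta\sigma$, we are done. Otherwise the lemma shows that $h$ meets the conditions in \eqref{eq:cone}. By feasibility, $Ah=D^ru'+e''$ with $\|u'\|_2\le2\gamma\sqrt m$ and $\|e''\|_2\le2\epsilon\sqrt m$. Hence
\[
c\|h\|_2\le2\gamma\|\widetilde WD^r\|+2\epsilon\|\widetilde W\|,
\]
and \eqref{eq:Wnorm} gives (ii).

For $\ell=m$, use the identity matrix in place of $\widetilde W$. Then \eqref{eq:cone} is trivial, and $\|D^r\|\le2^r$.
\end{proof}

The rest of this section proves Proposition~\ref{prop:key}. Constants may now depend on $\theta$, and $\psi_a\in\R^N$ denotes row $a$ of $\Psi$. Let $\rho_0\le\theta^2/4$ be a small positive constant, to be fixed in Section~\ref{sec:peaked}. For $k\ge0$ put
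\[
\rho_k=4^{-k}\rho_0,\qquad\tau_k=\sqrt{4\lambda/\rho_k}=2^k\tau_0 .
\]
Call $x\in\cB$, with $y=\Psi x$,
\[
\text{\emph{flat} if }\sum_{|y_a|\le2\tau_0}y_a^2\ge\frac{\theta^2m}2,\qquad
\text{\emph{peaked} if }\sum_{|y_a|>2\tau_0}y_a^2\ge\frac{\theta^2m}2 .
\]
Every $x$ in the proposition is flat or peaked. In each case we find many windows with a large main term. We must then show that no $x$, even one chosen after $\pi$, can cancel most of these terms.

\subsection{Few windows can be cancelled}
To \emph{expose} a position is to reveal the row in it, and to expose a row is to reveal its position. After any adaptive sequence of exposures, the rest of $\pi$ is a uniform bijection between the unexposed positions and rows.

A \emph{run} is a deterministic adaptive exposure procedure that always leaves at least $m/2$ rows unexposed. It consists of a fixed number $J$ of \emph{trials}, each with a prescribed threshold $t>0$. A trial may begin with arbitrary exposures. It then either \emph{passes}, or picks a window $j$ with at most one exposed position and exposes the rest of that window in steps. If there is an exposed position, the first step exposes the other position of its pair. Every other step exposes one whole pair.

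Let $d_\nu$ be the sum of $W_{ji}\psi_{\pi(i)}$ over the positions $i$ exposed in step $\nu$. There are $\lambda/2$ steps, and $\|d_\nu\|_\infty\le2K$. The \emph{output} of the trial is $f=\sum_\nu d_\nu$. A trial that passes has no steps and output $0$.

Let $\cC$ and $\xi$ be as in Lemma~\ref{lem:learn}. Given $x\in\cC$, we go through the trials in order, starting with $v=0$. For a trial with threshold $t$, put
\[
\beta=\frac t{4K^2\lambda},\qquad
Z^\pm=\sum_\nu\big\langle d_\nu,\ \xi\big(v\pm\beta(d_1+\dots+d_{\nu-1})\big)\big\rangle .
\]
The trial is \emph{flagged} if $\max(|Z^+|,|Z^-|)>t/2$. It is \emph{charged} if it is not flagged and $|\langle f,x\rangle|>t$. After a charged trial we add $\beta\operatorname{sign}(\langle f,x\rangle)f$ to $v$; otherwise $v$ is unchanged. These labels depend on $x$, but not on later trials. A trial with neither label has $|\langle f,x\rangle|\le t$.

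\begin{lemma}\label{lem:cancel}
Fix a run, and suppose that $\|\Psi x\|_2\le\zeta\sqrt m$ on $\cC$.
\begin{enumerate}
\item[(a)] For every $\pi$ and $x\in\cC$, the sum of $t^2$ over the charged trials is at most $32K^2\kappa\lambda$.
\item[(b)] Let $0<\rho<1$ satisfy $\zeta^2\lambda/t^2\le\rho$ for all thresholds $t$, and let $\eta>0$. With probability at least $1-e^{-\eta}$, no $x\in\cC$ has more than $(5J+\eta)/\log(1/\rho)$ flagged trials.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Apply \eqref{eq:regret} to the vectors $\beta\operatorname{sign}(\langle f,x\rangle)d_\nu$ of all charged trials, in order. Each such trial contributes at least
\[
\beta\Big(t-\frac t2\Big)-\frac12\cdot\frac\lambda2\cdot4K^2\beta^2=\frac{t^2}{16K^2\lambda}.
\]

(b) Fix a string in $\{-1,0,1\}^J$. Modify the rule so that $\varsigma\beta f$ is added to $v$ after each trial, where $\varsigma$ is the corresponding letter. Then the argument of $\xi$ in the $\nu$th term of $Z^\pm$ is known before step $\nu$.

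Each row exposed in that step is uniform among at least $m/2$ rows, and $\|\Psi\xi(\cdot)\|_2^2\le\zeta^2m$. So the term has conditional second moment at most $8\zeta^2$. If the step exposes a pair, the term has conditional mean zero, because the two rows are exchangeable and their weights are opposite. Only the first step can be of another kind, so the terms are orthogonal.

Thus, given everything exposed before the first step, $\E(Z^\pm)^2\le4\zeta^2\lambda$. By Chebyshev's inequality the trial is flagged with conditional probability at most $32\rho$. The number $n_{\rm fl}$ of flagged trials therefore satisfies $\E\rho^{-n_{\rm fl}}\le33^J$.

For every $\pi$ and $x$, the original rule agrees with the modified rule for one of the $3^J$ strings. Hence $\E\max_x\rho^{-n_{\rm fl}(x)}\le99^J\le e^{5J}$, and Markov's inequality finishes the proof.
\end{proof}

\subsection{Peaked vectors}\label{sec:peaked}

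\begin{lemma}\label{lem:peaked}
If $\rho_0=\rho_0(\theta)$ is small enough and the constant in \eqref{eq:size} is large enough, then with probability at least $1-4e^{-m/(K^2s)}$ all peaked $x$ satisfy $\|W\Pi\Psi x\|_2^2\ge\theta^2m/125$.
\end{lemma}

\begin{proof}
On $\cB$ we have $\|\Psi x\|_\infty\le K\sqrt s$. We may therefore assume $\tau_0\le K\sqrt s$. Let $k_*$ be the largest $k$ with $\tau_k\le K\sqrt s$. We use Lemmas~\ref{lem:learn} and~\ref{lem:cancel} with $\cC=\cB$ and $\zeta=1$.

\medskip\noindent\emph{Step 1: describing the peaks.}
A \emph{script of level $k$} is a sequence $(\cM_{k_*},\dots,\cM_k)$ of finite multisets with elements in $\{\pm1\}\times[m]$. For $k\le n\le k_*$ it determines
\[
y^{(n)}=\Psi\,\xi\Big(\sum_{n'\ge n}\frac{\tau_{n'}}{10K^2}\sum_{(\varsigma,a)\in\cM_{n'}}\varsigma\psi_a\Big),
\qquad
R_n=\bigcup_{n'\ge n}\{a:|y^{(n')}_a|\ge\tau_{n'}\},
\]
and $S_n=R_n\setminus R_{n+1}$, where $R_{k_*+1}=\emptyset$. None of these objects depends on $\pi$. Since $\|y^{(n)}\|_2^2\le m$, every script satisfies
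\begin{equation}\label{eq:R}
|R_k|\le\frac{4m}{3\tau_k^2}=\frac{m\rho_k}{3\lambda}.
\end{equation}

To a peaked $x$, with $y=\Psi x$, we attach a script of level $0$. Start with $v'=0$, and treat $k=k_*,\dots,0$ in turn without resetting $v'$. As long as some $(\varsigma,a)$ has $\varsigma\langle\psi_a,x-\xi(v')\rangle>\tau_k/10$, put it into $\cM_k$ and add $\varsigma\tau_k\psi_a/(10K^2)$ to $v'$. Each update contributes at least $\tau_k^2/(200K^2)$ to the sum in \eqref{eq:regret}. So the process stops, and
\begin{equation}\label{eq:budget}
\sum_k\tau_k^2|\cM_k|\le400K^2\kappa,\qquad\|y-y^{(k)}\|_\infty\le\tau_k/10 .
\end{equation}
For $a\in S_k$ we get $0.9\tau_k\le|y_a|\le2.2\tau_k$. The upper bound uses $a\notin R_{k+1}$ if $k<k_*$, and $K\sqrt s<2\tau_{k_*}$ if $k=k_*$. Moreover, every $a$ with $|y_a|>2\tau_0$ lies in $R_0$. Consequently
\begin{equation}\label{eq:mass}
\theta^2m/10\le\sum_k\tau_k^2|S_k|\le2m .
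\end{equation}

\medskip\noindent\emph{Step 2: the run of a script.}
Fix any script of level $k$. Its run has one trial for each $a\in R_k$. The sets $S_{k_*},\dots,S_k$ are treated in this order, each in increasing order, and a row in $S_n$ has threshold $\tau_n/2$.

The trial of $a$ first exposes $a$, if it is still unexposed; let $i$ be its position. If $\lambda<i\le m-\lambda$, there is a unique window $j$ with $jb+b<i\le jb+2b$, and $W_{ji}=1$. If $i$ is the only exposed position in this window, the trial picks it. In all other cases the trial passes.

A trial exposes at most $\lambda$ rows, so by \eqref{eq:R} this is a run. No window is picked twice. If the trial of $a$ picks window $j$, its output $f$ satisfies
\begin{equation}\label{eq:mainterm}
(W\Pi\Psi x)_j=(\Psi x)_a+\langle f,x\rangle\qquad\text{for all }x .
\end{equation}
Extending a script to a lower level only appends trials to its run.

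Call $a\in R_k$ \emph{crowded} if its position lies outside $(\lambda,m-\lambda]$, or at distance less than $2\lambda$ from the position of another row of $R_k$. The trial of a row that is not crowded does not pass. Indeed, all positions exposed earlier are at distance less than $\lambda$ from the position of an earlier row of $R_k$.

To count crowded rows, consider separately the experiment of placing just the rows of $R_k$, one at a time. Say that a row \emph{collides} if it lands outside $(\lambda,m-\lambda]$, or at distance less than $2\lambda$ from an earlier one. By \eqref{eq:R} this has conditional probability at most $4\lambda|R_k|/(m/2)\le3\rho_k$. So the number $n_{\rm col}$ of collisions satisfies $\E\rho_k^{-n_{\rm col}}\le4^{|R_k|}$. A collision creates at most three new crowded rows, namely the row itself and one on each side of it.

Combine this with Lemma~\ref{lem:cancel}(b), taking $\rho=\rho_k$. For a fixed script of level $k$ and $\eta>0$, with probability at least $1-2e^{-\eta}$ every $x\in\cB$ satisfies
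\begin{equation}\label{eq:lost}
\#\{a\in R_k:\ a\text{ is crowded or its trial is flagged}\}\le\frac{11|R_k|+4\eta}{\log(1/\rho_k)} .
\end{equation}

\medskip\noindent\emph{Step 3: the union bound.}
Put $z_n=\rho_n^2/\lambda\le1/2$ and $\eta_0=m/(K^2s)\ge1$. To a script of level $k$ assign
\[
\eta=\sum_{n\ge k}L_n,\qquad L_n=|\cM_n|\log(1/z_n)+4mz_n+\eta_0 .
\]
Summing over all multisets gives $\sum_\cM z_n^{|\cM|}=(1-z_n)^{-2m}\le e^{4mz_n}$. So the sum of $e^{-\eta}$ over all scripts of level $k$ is at most $e^{-(k_*-k+1)\eta_0}$. With probability at least $1-4e^{-\eta_0}$, therefore, \eqref{eq:lost} holds for all scripts of all levels. Assume this event.

\medskip\noindent\emph{Step 4: most peaks survive.}
Take a peaked $x$, its script and the run of that script. Call $a\in S_k$ \emph{lost} if its trial passes or is flagged. The number $\Lambda_k$ of lost rows in $S_k$ is bounded by \eqref{eq:lost} for the script truncated at level $k$.

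Since $\rho_0\le1/4$, the numbers $\tau_k^2/\log(1/\rho_k)$ at least double from one level to the next. Exchanging the order of summation gives
\[
\sum_k\tau_k^2\Lambda_k\le2\sum_n\frac{\tau_n^2}{\log(1/\rho_n)}\big(11|S_n|+4L_n\big).
\]
Here
\[
\frac{\log(1/z_n)}{\log(1/\rho_n)}\le2+\log\lambda\le\lambda,\qquad
4mz_n\tau_n^2=16m\rho_n,\qquad\sum_n\tau_n^2\eta_0\le\frac43m .
\]
The first of these estimates is the reason that no factor $\log s$ appears: high peaks are expensive to describe, but correspondingly unlikely to be lost. Using \eqref{eq:budget} and \eqref{eq:mass}, we obtain, with an absolute constant $C_0$,
\[
\sum_k\tau_k^2\Lambda_k\le C_0\Big(\frac m{\log(1/\rho_0)}+K^2\kappa\lambda\Big).
\]

Give each $a\in S_k$ the weight $\tau_k^2$. By Lemma~\ref{lem:cancel}(a), the rows with charged trials have total weight at most $128K^2\kappa\lambda$. Fix $\rho_0$ so that $C_0/\log(1/\rho_0)\le\theta^2/40$, and take the constant in \eqref{eq:size} so large that $(C_0+128)K^2\kappa\lambda\le\theta^2m/40$. By \eqref{eq:mass}, the rows that are neither lost nor charged have total weight at least $\theta^2m/20$. Each such $a\in S_k$ has its own window $j$, and \eqref{eq:mainterm} gives
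\[
|(W\Pi\Psi x)_j|\ge0.9\tau_k-0.5\tau_k=0.4\tau_k .
\]
Summing the squares proves the lemma.
\end{proof}

\subsection{Flat vectors}

\begin{lemma}\label{lem:flat}
With $\rho_0$ fixed as above and the constant in \eqref{eq:size} large enough, with probability at least $1-e^{-cm/\lambda}$ all flat $x$ satisfy $\|W\Pi\Psi x\|_2\ge c\sqrt m$.
\end{lemma}

\begin{proof}
We use only the $n=\lfloor m/(2\lambda)\rfloor$ disjoint windows $j=0,8,\dots,8(n-1)$. Put $t=\theta\sqrt\lambda/96$.

\medskip\noindent\emph{Step 1: a single vector.}
We show that there is $c_1>0$ such that, for each fixed flat $x$, with probability at least $1-4e^{-cn}$,
\begin{equation}\label{eq:single}
|(W\Pi\Psi x)_j|\ge4t\quad\text{for at least $c_1n/2$ of these windows.}
\end{equation}
Clip the entries of $y=\Psi x$ to $[-2\tau_0,2\tau_0]$. Since $\sum y_a=0$ and $\|y\|_2^2\le m$, the mean of the clipped vector has modulus at most $1/(2\tau_0)\le\theta/2$. Subtract this mean and call the result $g$. Then
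\[
|g_a-g_{a'}|\le\min(|y_a-y_{a'}|,4\tau_0),\qquad|g_a|\le4\tau_0,\qquad
\mu:=\frac{\|g\|_2^2}m\ge\frac{\theta^2}4 .
\]
For $U\subset[m]$ let $Q(U)=\min_{z\in\R}\sum_{a\in U}(g_a-z)^2$, which is increasing in $U$. The set $U_0$ of rows outside our windows is uniform of a fixed size $|U_0|\ge m/2$. Since $\tau_0^2=C\lambda$, the Chernoff and Hoeffding bounds give
\[
\sum_{a\in U_0}g_a^2\ge|U_0|\mu/2,\qquad\Big|\sum_{a\in U_0}g_a\Big|\le|U_0|\sqrt\mu/2
\]
with probability at least $1-3e^{-cn}$. On this event $Q(U_0)\ge m\mu/8$.

Expose the windows in turn. Condition on those before window $j$, let $U\supset U_0$ be the set of unexposed rows, and suppose that $Q(U)\ge m\mu/8$. Fix $\lambda/4$ pairs of window $j$ with weights $\pm1$, and let $Y$ be the sum of $(g_a-g_{a'})^2$ over the rows $a,a'$ occupying these pairs.

Each term is at most $16\tau_0^2$ and has mean $2Q(U)/(|U|-1)\ge\mu/4$. The expected product of two different terms is at most
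\[
\frac{|U|(|U|-1)}{(|U|-2)(|U|-3)}\le6
\]
times the product of their means. Hence $\E Y\ge\lambda\mu/16$ and $\E Y^2\le16\tau_0^2\E Y+6(\E Y)^2\le C(\E Y)^2$. By the Paley--Zygmund inequality, $Y\ge\lambda\mu/32$ with probability at least $c$.

Given also the unordered set of rows in each pair, $(W\Pi y)_j$ is a Rademacher sum of variance at least $Y$. By Paley--Zygmund again, its modulus is at least $\sqrt Y/2$ with probability at least $3/16$. Since $\sqrt{\lambda\mu/128}\ge4t$, we get $|(W\Pi y)_j|\ge4t$ with conditional probability at least some $c_1>0$.

Thus the event ``$|(W\Pi y)_j|\ge4t$ or $Q(U)<m\mu/8$'' always has conditional probability at least $c_1$. It occurs for at least $c_1n/2$ windows, except with probability $e^{-c_1n/8}$. The second alternative is excluded when $Q(U_0)\ge m\mu/8$. This proves \eqref{eq:single}.

\medskip\noindent\emph{Step 2: a net.}
Choose $\zeta=\zeta(\theta)>0$ so small that $\rho=(96\zeta/\theta)^2<1$ satisfies $6/\log(1/\rho)\le c_1/8$. Apply \eqref{eq:regret} on $\cB$ to the vectors $\alpha G_a\psi_a$, with $G$ standard Gaussian and $\alpha>0$. Taking expectations and optimizing in $\alpha$ gives
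\[
\E\sup_{x\in\cB}\langle G,\Psi x\rangle\le2K\sqrt{\kappa m}.
\]
By Sudakov's inequality there is a set $\mathcal N$ of flat vectors, with $\log|\mathcal N|\le CK^2\kappa$, such that every flat $x$ has some $x^0\in\mathcal N$ with $\|\Psi(x-x^0)\|_2\le\zeta\sqrt m$. Except with probability $4e^{CK^2\kappa-cn}$, \eqref{eq:single} holds throughout $\mathcal N$.

\medskip\noindent\emph{Step 3: the remainder.}
The vector $h=(x-x^0)/2$ lies in $\cC=\{h\in\cB:\|\Psi h\|_2\le\zeta\sqrt m\}$. Apply Lemma~\ref{lem:cancel}, with $\eta=n$, to the run that picks our $n$ windows in turn, each with threshold $t$. Except with probability $e^{-n}$, every $h\in\cC$ has at most $c_1n/8$ flagged trials. By \eqref{eq:size}, it has at most $32K^2\kappa\lambda/t^2\le c_1n/8$ charged trials.

In all other windows $|(W\Pi\Psi h)_j|\le t$. So $x=x^0+2h$ satisfies $|(W\Pi\Psi x)_j|\ge2t$ in at least $c_1n/4$ windows, and $\|W\Pi\Psi x\|_2^2\ge c_1nt^2\ge cm$. By \eqref{eq:size}, the total failure probability is at most $e^{-cm/\lambda}$.
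\end{proof}

Lemmas~\ref{lem:peaked} and~\ref{lem:flat} together prove Proposition~\ref{prop:key}.

\section{Fourier, Hadamard and circulant matrices}\label{sec:fourier}

Rows that are drawn at random already arrive in random order, so the acquisition process needs no change.

\begin{corollary}\label{cor:fourier}
Let $N^{-1/2}U$ be an $N\times N$ unitary matrix with $|U_{at}|\le K$. Let $A$ consist of $m$ rows of $U$, drawn uniformly with or without replacement and kept in the order drawn. Let $\delta,s,r,\ell$ be as in Theorem~\ref{thm:main}. The probability that $\delta_{2s}(m^{-1/2}A)\le\delta$ and yet (i) or (ii) fails is at most $e^{-c\ell}+4e^{-m/(K^2s)}$.
\end{corollary}

\begin{proof}
For an independent uniform $\Pi$, the matrices $A$ and $\Pi A$ have the same law and the same restricted isometry constants. Condition on $A$ and apply Theorem~\ref{thm:main}.
\end{proof}

For example, for sampling with replacement, \cite[Theorem 2.3]{BDJR} gives $\delta_{2s}\le1/2$ with probability at least $1-2e^{-cm/(K^2s)}$ once $m\ge CK^2s\log^2(eK^2s)\log(eN)$. Fourier and Hadamard matrices have $K=1$. In this range the greedy scheme and the decoder \eqref{eq:decoder} therefore give, with high probability,
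\[
\|x-\hat x\|_2\le(Cr)^r\Delta\Big(\frac{s\log(eN/s)}m\Big)^{r-1/2}\qquad\text{for all $s$-sparse }x .
\]
The logarithms in the RIP threshold do not enter the error. Any sharper RIP estimate, such as those of \cite{BIK}, enlarges the range of $m$ accordingly. In the same way, Theorem~\ref{thm:main} applies to any fixed set of rows of a Rademacher circulant matrix whenever that submatrix has the RIP (see \cite{KMR}), and to every deterministic RIP matrix with bounded entries.

\begin{remark}
The criterion \eqref{eq:FK} itself cannot give this result, because a Fourier matrix has the column $\mathbf 1$. The $j$th singular value of $D^{-r}$ is at most $C_r(m/j)^r$ \cite[Proposition 3.1]{GLPSY}, so
\[
c_rm^{2r+1}\le\|D^{-r}\mathbf 1\|_2^2\le C_rm^{2r}\big(\|V_\ell^*\mathbf 1\|_2^2+\ell^{-2r}m\big).
\]
Thus $\|V_\ell^*\mathbf 1\|_2^2\ge c_r'm$ once $\ell\ge\ell_0(r)$. The second condition in \eqref{eq:FK} then fails for $\ell_0(r)\le\ell\le c_r'm/2$, in every ordering.
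\end{remark}

\begin{remark}
There are $r$th order schemes with alphabet $\{\pm1\}$ and $\gamma\le(Cr)^r$ for real inputs with $\|y\|_\infty\le1/2$ \cite{Gunturk,DGK}. Take $\ell\asymp K^2\kappa$ and $r=\lfloor c\sqrt{m/\ell}\rfloor$ in Theorem~\ref{thm:main}(ii), assuming $r\ge1$. Every real matrix as in that theorem then gives the one-bit error $C\exp(-c\sqrt{m/(K^2\kappa)})$ for all $s$-sparse $x$ with $\|\Phi x\|_\infty\le1/2$.
\end{remark}

\section{Optimality}\label{sec:optimal}

The lower bound is a pigeonhole argument. We show that there are more well separated sparse vectors than there are essentially different sequences $D^{-r}\Pi\Phi x$.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
By scaling we may take $K=1$. By \eqref{eq:dead} and a further rescaling, it suffices to find an $s$-sparse $h$ with
\begin{equation}\label{eq:goal}
\|h\|_2\ge1/\sqrt2,\qquad\|D^{-r}\Pi\Phi h\|_\infty\le C_r(m/\kappa)^{r-1/2}.
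\end{equation}
We treat real matrices. In the complex case, keep each record below for both the real and the imaginary part; only the constants change.

\medskip\noindent\emph{Step 1: the test vectors.}
Suppose that the mean of column $N$ has the largest modulus. Subtract from each other column a multiple of column $N$, with coefficient of modulus at most $1$, so that its mean becomes zero. This gives $\Phi'$ with $N-1$ centered columns and entries bounded by $2$. An $(s-1)$-sparse solution of \eqref{eq:goal} for $\Phi'$ yields an $s$-sparse one for $\Phi$.

Put $d=\lfloor(s-1)/2\rfloor\ge s/4$ and $g=\lfloor(N-1)/d\rfloor\ge\lfloor2N/s\rfloor\ge2$. Fix $d$ disjoint groups of $g$ columns. Let $\mathcal X$ consist of the $(2g)^d$ vectors with exactly one entry $\pm d^{-1/2}$ in each group and zeros elsewhere. At most $2^d(2g)^{d/4}\le(2g)^{3d/4}$ of them differ from a given one in at most $d/4$ groups. Also $(2g)^{d/4}\ge e^{c_0\kappa}$ for an absolute $c_0\in(0,1]$. Hence every subset of $\mathcal X$ of density greater than $e^{-c_0\kappa}$ contains two vectors at distance at least $1/\sqrt2$.

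\medskip\noindent\emph{Step 2: the first partial sums.}
Let $\lambda$ now be a power of two and $n=\lceil m/\lambda\rceil$. For $x\in\mathcal X$, extend $y=\Pi\Phi'x$ by zeros to length $n\lambda$, and write $y(I)=\sum_{i\in I}y_i$. For uniform $x$ and $\Pi$, Khintchine's inequality and the comparison with sampling with replacement give $\E y(I)^4\le C|I|^2$.

Let $\operatorname{rd}$ denote rounding to a nearest integer. The \emph{record} of $x$ has one integer $z_I$ for each dyadic interval $I\subset[n\lambda]$ of length $2^{-k}\lambda$, where $k=k(I)\ge0$. For $k\ge1$ it is $z_I=\operatorname{rd}(2^{k/8}y(I)/\sqrt\lambda)$. For $I=((j-1)\lambda,j\lambda]$ it is
\[
z_I=\operatorname{rd}\big(y([j\lambda])/\sqrt\lambda\big)-\operatorname{rd}\big(y([(j-1)\lambda])/\sqrt\lambda\big).
\]
An initial interval is the disjoint union of some $[j\lambda]$ and at most one dyadic interval for each $k\ge1$. So two vectors with the same record have $\|D^{-1}(y-y')\|_\infty\le C\sqrt\lambda$.

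Define the cost of a record as $\sum_I(k(I)+1)|z_I|$. For $k\ge1$, the inequality $|\operatorname{rd}(t)|\le16t^4$ gives $\E|z_I|\le C2^{-3k/2}$. For $k=0$ we have $\E|z_I|\le1+\E|y(I)|/\sqrt\lambda\le C$. There are $2^kn$ intervals at level $k$, so the expected cost is at most $C_1n$.

Apply Markov's inequality twice. With probability at least $9/10$ over $\Pi$, at least half of $\mathcal X$ has cost at most $20C_1n$. The number of records with at most this cost is bounded by
\[
e^{20C_1n}\prod_I\sum_{z\in\mathbb Z}e^{-(k(I)+1)|z|}
\le\exp\Big(20C_1n+4n\sum_{k\ge0}2^ke^{-k-1}\Big)\le e^{C_2n}.
\]
So, on a subset of $\mathcal X$ of density at least $\frac12e^{-C_2n}$, the sequences $D^{-1}y$ have $\ell_\infty$ diameter at most $C\sqrt\lambda$.

\medskip\noindent\emph{Step 3: the higher partial sums.}
Suppose that a family of sequences $f$ has diameter at most $\alpha$, and fix a member $f_0$. The integers $\lfloor(D^{-1}(f-f_0))_{j\lambda}/(\lambda\alpha)\rfloor$, $0\le j\le n$, start at $0$ and change by at most $1$ at each step. They therefore agree on a subfamily of density at least $3^{-n}$. On it the sequences $D^{-1}f$ have diameter at most $2\lambda\alpha$.

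Applying this $r-1$ times, we obtain a subset of $\mathcal X$ of density at least $e^{-C_3n}$ on which $D^{-r}y$ has diameter at most $C_r\lambda^{r-1/2}$. Here $C_3=C_3(r)\ge1$.

If $c_0\kappa>2C_3$, let $\lambda$ be the least power of two that is at least $2C_3m/(c_0\kappa)$. Then $\lambda\le C_rm/\kappa$ and $C_3n<c_0\kappa$. By Step 1, the subset contains two vectors whose difference satisfies \eqref{eq:goal} for $\Phi'$.

If $c_0\kappa\le2C_3$, take $m\le\lambda<2m$. Any $x\in\mathcal X$ of cost at most $20C_1$ has $\|D^{-1}y\|_\infty\le C\sqrt m$. Then $\|D^{-r}y\|_\infty\le C_rm^{r-1/2}$, which again gives \eqref{eq:goal}.
\end{proof}

\begin{remark}
The ordering cannot be arbitrary. The full Sylvester--Hadamard matrix of size $m\ge2^r$ has $K=1$ and, after normalization, $\delta_{2s}=0$. One of its columns $y$ has the generating polynomial $\prod_{k<r}(1-z^{2^k})\sum_{j<m/2^r}z^{2^rj}$. Dividing by $(1-z)^r$ shows that $\|D^{-r}y\|_\infty\le2^{r(r-1)/2}$. By \eqref{eq:dead}, a $1$-sparse signal of norm $c_r\Delta$ is quantized to zero, however large $m$ is.
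\end{remark}

\begin{remark}
The exponent of $K$ cannot be lowered for all $r$. Take $\Phi=\sqrt m\,I$, $K=\sqrt m$ and $s=r+1$, and let $e_1$ be the first unit vector. For every $\Pi$, the $s$-sparse signals $\pm\frac\Delta{4\sqrt m}\Pi^{-1}D^re_1$ are quantized to zero, so the worst-case error is at least $\Delta/(4K)$. With $\ell\asymp K^{2-\alpha}\kappa$, part (ii) would bound it by $C_r\Delta(K^{-\alpha}\log K)^{r-1/2}$. This is false for large $K$ once $\alpha(r-1/2)>1$.
\end{remark}

\section{Conclusion}\label{sec:conclusion}
For a matrix with bounded entries whose rows are read in random order, the ordinary RIP already gives the $\Sigma\Delta$ error bound that was known for subgaussian matrices. For fixed $r$ and $K$, and $s\ge3$, the best worst-case error of the greedy scheme on $s$-sparse signals is of exact order $\Delta(s\log(eN/s)/m)^{r-1/2}$. Our proof shows that most orderings are good but does not exhibit one. Constructing such an ordering explicitly remains open.

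\begin{thebibliography}{99}
\small
\bibitem{BLPY} J. Blum, M. Lammers, A. Powell, \"O. Y{\i}lmaz. Sobolev duals in frame theory and sigma-delta quantization. \emph{J. Fourier Anal. Appl.} 16, 2010.
\bibitem{Bourgain} J. Bourgain. An improved estimate in the restricted isometry problem. \emph{Geometric Aspects of Functional Analysis}, Springer, 2014.
\bibitem{BDJR} S. Brugiapaglia, S. Dirksen, H. C. Jung, H. Rauhut. Sparse recovery in bounded Riesz systems with applications to numerical methods for PDEs. arXiv:2005.06994.
\bibitem{BIK} W. Burstein, A. Iosevich, B. Krause. Fourier ratio and restricted isometry via entropic descent. arXiv:2609.22568.
\bibitem{CZ} T. Cai, A. Zhang. Sparse representation of a polytope and recovery of sparse signals and low-rank matrices. \emph{IEEE Trans. Inform. Theory} 60, 2014.
\bibitem{CRT} E. Cand\`es, J. Romberg, T. Tao. Stable signal recovery from incomplete and inaccurate measurements. \emph{Comm. Pure Appl. Math.} 59, 2006.
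\bibitem{DD} I. Daubechies, R. DeVore. Approximating a bandlimited function using very coarsely quantized data. \emph{Ann. of Math.} 158, 2003.
\bibitem{DGK} P. Deift, C. S. G\"unt\"urk, F. Krahmer. An optimal family of exponentially accurate one-bit sigma-delta quantization schemes. arXiv:1001.5079.
\bibitem{Donoho} D. Donoho. Compressed sensing. \emph{IEEE Trans. Inform. Theory} 52, 2006.
\bibitem{FISW} T. Faust, M. Iwen, R. Saab, R. Wang. On the $\ell^\infty$-norms of the singular vectors of arbitrary powers of a difference matrix with applications to sigma-delta quantization. \emph{Linear Algebra Appl.} 626, 2021.
\bibitem{FK} J.-M. Feng, F. Krahmer. An RIP-based approach to $\Sigma\Delta$ quantization for compressed sensing. arXiv:1405.0237.
\bibitem{FKS} J.-M. Feng, F. Krahmer, R. Saab. Quantized compressed sensing for partial random circulant matrices. arXiv:1702.04711.
\bibitem{FPRU} S. Foucart, A. Pajor, H. Rauhut, T. Ullrich. The Gelfand widths of $\ell_p$-balls for $0<p\le1$. \emph{J. Complexity} 26, 2010.
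\bibitem{Gunturk} C. S. G\"unt\"urk. One-bit sigma-delta quantization with exponential accuracy. \emph{Comm. Pure Appl. Math.} 56, 2003.
\bibitem{GLPSY} C. S. G\"unt\"urk, M. Lammers, A. Powell, R. Saab, \"O. Y{\i}lmaz. Sobolev duals for random frames and $\Sigma\Delta$ quantization of compressed sensing measurements. \emph{Found. Comput. Math.} 13, 2013. Numbering as in arXiv:1002.0182.
\bibitem{HR} I. Haviv, O. Regev. The restricted isometry property of subsampled Fourier matrices. arXiv:1507.01768.
\bibitem{Hoeffding} W. Hoeffding. Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.} 58, 1963.
\bibitem{HS} T. Huynh, R. Saab. Fast binary embeddings, and quantized compressed sensing with structured matrices. arXiv:1801.08639.
\bibitem{KMR} F. Krahmer, S. Mendelson, H. Rauhut. Suprema of chaos processes and the restricted isometry property. \emph{Comm. Pure Appl. Math.} 67, 2014.
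\bibitem{KSY} F. Krahmer, R. Saab, \"O. Y{\i}lmaz. Sigma-Delta quantization of sub-Gaussian frame expansions and its application to compressed sensing. arXiv:1306.4549.
\bibitem{LT} M. Ledoux, M. Talagrand. \emph{Probability in Banach Spaces}. Springer, 1991.
\bibitem{LW} N. Littlestone, M. Warmuth. Relating data compression and learnability. Technical report, UC Santa Cruz, 1986.
\bibitem{NPW} J. Nelson, E. Price, M. Wootters. New constructions of RIP matrices with fast multiplication and fewer rows. arXiv:1211.0986.
\bibitem{RV} M. Rudelson, R. Vershynin. On sparse reconstruction from Fourier and Gaussian measurements. \emph{Comm. Pure Appl. Math.} 61, 2008.
\bibitem{SWY} R. Saab, R. Wang, \"O. Y{\i}lmaz. Quantization of compressive samples with stable and robust recovery. arXiv:1504.00087.
\bibitem{Shalev} S. Shalev-Shwartz. Online learning and online convex optimization. \emph{Found. Trends Mach. Learn.} 4, 2012.
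\bibitem{Wang} R. Wang. Sigma Delta quantization with harmonic frames and partial Fourier ensembles. arXiv:1511.05671.
\bibitem{Zhang} T. Zhang. Covering number bounds of certain regularized linear function classes. \emph{J. Mach. Learn. Res.} 2, 2002.
\end{thebibliography}
\end{document}
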